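# A Short Proof of the Order of Convergence of Resampled τ-Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adrover and Bianco (1995) proved that a τ-estimate of regression, computed over a set of candidates that contains a root-$n$ consistent one, has order $n^{-1/2}$ for Lipschitz losses and $n^{-1/3}$ when the scale is defined by a jump loss. The theorem assumes a smooth symmetric unimodal error density, a nonsingular second moment matrix of the regressors, and standard shape and nondegeneracy conditions on the losses. We give a short proof which uses no entropy bounds, chaining or decomposition into shells. The required maximal inequality is proved by replacing the observations, one at a time, with random linear functions or with random walks. Under the same conditions, the hypothesis that the estimate is consistent can be dropped.

**Key Words**

Robust regression; τ-scale; resampling; cube root rate; contraction principle.

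## 1 Introduction

The least median of squares estimate of Rousseeuw (1984) and the τ-estimates of Yohai and Zamar (1988) resist outliers by minimizing a robust scale of the residuals. This scale is not convex in the regression parameter, so it is commonly minimized over a finite list of candidates, such as exact fits to random subsamples. The statistician therefore needs to know how accurate the best candidate is.

The main theorem of Adrover and Bianco (1995, Theorem 4) answers this question when the list contains a root-$n$ consistent estimate. Their proof first obtains the order of the scale at the selected candidate, using a functional limit theorem of Beran and Millar (1986). It then expands two τ-scales at two different random scales. The remainders are bounded by inequalities quoted or adapted from Kim and Pollard (1990) and Davies (1990), which rest on chaining and on a decomposition of the parameter space into shells. The general treatment of rates in van der Vaart (1998, Section 5.8) uses the same two devices.

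This note proves all three cases of the theorem without those tools. There are two simplifications.

First, a candidate with a smaller τ-scale than a given one also does at least as well for an ordinary M-criterion, evaluated essentially at the scale of the given one (Lemma 1). The τ-scale is then never expanded, and the scale of the selected candidate needs no asymptotic analysis. Adrover and Bianco also distinguish cases according to which scale is larger, and they use the monotonicity condition of Yohai and Zamar. We apply that condition to the sample rather than to the population.

Second, the maximal inequality has a direct proof (Lemma 3). Its replacement scheme comes from the contraction principle of Ledoux and Talagrand (1991), as proved by Meir and Zhang (2003) and Maurer (2016). Its Lipschitz case is a variant of Maurer's inequality, and related one-step comparisons occur in Rakhlin, Shamir and Sridharan (2012). We keep a negative quadratic term inside the supremum as in Liang, Rakhlin and Sridharan (2015). Our set of near maximizers corresponds to the "lead pack" of Devroye, Lugosi and Neu (2013). We know of no earlier use of the comparison with Poisson random walks which handles the discontinuous case.

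Let $(\mathbf x_i,y_i)$, $1\le i\le n$, be independent copies of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, where

$$y=\boldsymbol\theta_o'\mathbf x+\epsilon .$$

The error $\epsilon$ is independent of $\mathbf x$, with distribution function $F_o$ and density $f_o$. By equivariance we take $\boldsymbol\theta_o=\mathbf 0$ and error scale one, so that $y=\epsilon$.

Conditions carry the labels used by Adrover and Bianco. Both loss functions, $\rho_1$ and $\rho_2$, always satisfy the following.

**A1:** $\rho(0)=0$.

**A2:** $\rho$ is even.

**A3:** On $[0,\infty)$, $\rho$ is nondecreasing and left-continuous, and it is continuous at $0$.

**A4:** For some $c>0$, $\rho(t)=1$ whenever $|t|\ge c$.

An example is the jump loss $\rho_J(t)=I\{|t|>1\}$. Two more conditions apply only where stated.

**A5:** $\rho$ is absolutely continuous, with a bounded derivative $\psi$.

**A6:** $t\psi(t)\le 2\rho(t)$ for almost every $t$.

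Put $r_i(\boldsymbol\theta)=y_i-\mathbf x_i'\boldsymbol\theta$ and $b=E\rho_1(y)>0$. For $j=1,2$ and $s>0$ let

$$M_j(\boldsymbol\theta,s)=\frac1n\sum_{i=1}^n\rho_j\!\left(\frac{r_i(\boldsymbol\theta)}{s}\right).$$

The M-scale and the τ-scale are given by

$$s_n(\boldsymbol\theta)=\inf\{s>0:M_1(\boldsymbol\theta,s)\le b\},\qquad \tau_n^2(\boldsymbol\theta)=s_n^2(\boldsymbol\theta)\,M_2(\boldsymbol\theta,s_n(\boldsymbol\theta)),$$

with $\tau_n=0$ when $s_n=0$. Since $M_1$ is nonincreasing and right-continuous in $s$, for $s>0$ we have

$$s_n(\boldsymbol\theta)\le s\iff M_1(\boldsymbol\theta,s)\le b.\tag{1}$$

Let $D_n\subset\mathbb R^p$ be a finite nonempty set of candidates, which may depend in any way on the data and on a randomization. The resampled τ-estimate $\mathbf T_n$ minimizes $\tau_n$ over $D_n$, and $\boldsymbol\alpha_n$ denotes an element of $D_n$ of least norm. Both are chosen measurably. The results do not depend on the norm, and we use $\|\mathbf w\|=\sum_k|w_k|$ throughout.

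Section 2 contains the finite sample comparison. Section 3 derives consistency and the order of convergence from it. The auxiliary results of Section 3 are proved in full in the Appendix.

## 2 Comparison of Two Fits

Each of the three cases considered by Adrover and Bianco satisfies the following condition.

**L:** Either $\rho_2$ satisfies (**A5**) and (**A6**), or $\rho_1=\rho_2=\rho_J$.

For $n>(p+1)/b$ set

$$k_n=\left(1-\frac{p+1}{nb}\right)^{-1/2}=1+O(1/n).$$

This factor allows for jumps of the loss and ties among the residuals.

**Lemma 1** *Assume (**L**). With probability one the following holds for all $\boldsymbol\theta$ and $\boldsymbol\alpha$. If $\tau_n(\boldsymbol\theta)\le\tau_n(\boldsymbol\alpha)$ and $\sigma=s_n(\boldsymbol\alpha)>0$, then for $j=1$ or $j=2$,*

$$M_j(\boldsymbol\theta,k_n\sigma)\le M_j(\boldsymbol\alpha,\sigma/k_n).$$

**Proof:** If $s_n(\boldsymbol\theta)\le k_n\sigma$, then (1) gives $M_1(\boldsymbol\theta,k_n\sigma)\le b<M_1(\boldsymbol\alpha,\sigma/k_n)$. Suppose therefore that $s_n(\boldsymbol\theta)>k_n\sigma$.

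Under (**A5**) and (**A6**), $\rho_2(t)/t^2$ is nonincreasing for $t>0$, so $s^2M_2(\boldsymbol\theta,s)$ is nondecreasing in $s$. Hence

$$\sigma^2M_2(\boldsymbol\theta,\sigma)\le\tau_n^2(\boldsymbol\theta)\le\tau_n^2(\boldsymbol\alpha)=\sigma^2M_2(\boldsymbol\alpha,\sigma).$$

As $M_2$ is nonincreasing in $s$, the claim holds with $j=2$.

Now let $\rho_1=\rho_2=\rho_J$. Almost surely, no fit has $p+2$ residuals of equal absolute value. Indeed, for fixed indices and signs, $p+2$ equations $y_i=\mathbf x_i'\boldsymbol\theta\pm u$ put the vector of these $y_i$ in a subspace of dimension at most $p+1$ determined by the $\mathbf x_i$. That event has conditional probability zero.

By (1), more than $nb$ absolute residuals are at least $s_n(\boldsymbol\theta)$. At most $p+1$ of them equal it, so $M_2(\boldsymbol\theta,s_n(\boldsymbol\theta))\ge b-(p+1)/n=b/k_n^2$. Then $\tau_n^2(\boldsymbol\theta)>b\sigma^2\ge\tau_n^2(\boldsymbol\alpha)$, contrary to the hypothesis. □

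## 3 Asymptotic Theory

By (**A1**)–(**A4**), $\rho_j$ is the left-continuous distribution function of a probability measure $\mu_j$ on $(0,c)$. That is,

$$\rho_j(t)=\int I\{|t|>u\}\,\mu_j(du).\tag{2}$$

We use the following conditions on the model.

**F1.** $f_o$ is even, bounded, continuous and nonincreasing on $[0,\infty)$.

**F3.** $\int uf_o(u)\,\mu_1(du)>0$.

**F4.** $\int f_o'(u)\,\mu_1(du)<0$.

**F5.** $\int f_o'(u)\,\mu_2(du)<0$.

**F6.** $f_o$ has a bounded continuous derivative.

**X.** $E\|\mathbf x\|^2<\infty$, and $\mathbf Q=E\,\mathbf x\mathbf x'$ is nonsingular.

These impose nothing beyond the setting of Adrover and Bianco. They write (**F3**)–(**F5**) in terms of $d(1-\rho_j)=-d\mu_j$. Their density is "non-increasing" as a function of $|t|$, and their calculations use this symmetry. Nonsingularity of $\mathbf Q$ follows from the design condition of their Theorem 3 and is used in their proof of Theorem 4; without it $\boldsymbol\theta_o$ is not identifiable. We make no use of their (**F2**), (**F7**) or (**F8**).

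Write $R_j(\boldsymbol\theta,s)=E\,M_j(\boldsymbol\theta,s)$ and $\Delta_j=M_j-R_j$. The deterministic part is handled by the usual Taylor expansion.

**Lemma 2** *Assume (**F1**), (**F3**)–(**F6**) and (**X**). There are constants $a,\gamma\in(0,1)$ and $C,\kappa>0$ such that, for $j=1,2$:*

*(i) For all $\boldsymbol\theta\in\mathbb R^p$ and $|s-1|\le a$,*

$$\gamma\min(\|\boldsymbol\theta\|,a)^2\le R_j(\boldsymbol\theta,s)-R_j(\mathbf 0,s)\le C\|\boldsymbol\theta\|^2 .$$

*(ii) $R_j(\mathbf 0,\cdot)$ has a derivative bounded by $C$ in absolute value, and $R_1(\mathbf 0,1+t)=b-\kappa t+o(t)$ as $t\to0$.*

The random part is handled by the following inequality.

**Lemma 3** *Let $W\subset\{\mathbf w\in\mathbb R^d:\|\mathbf w\|\le1/2\}$ be countable and contain $\mathbf 0$. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. mean zero processes on $W$ with $\xi(\mathbf 0)=0$. Fix $\eta\in(0,1]$ and put*

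$$S_n=\sup_{\mathbf w\in W}\Big\{\sum_{i=1}^n\xi_i(\mathbf w)-\eta n\|\mathbf w\|^2\Big\}\ \ge 0 .$$

*(a) If $|\xi(\mathbf w)-\xi(\mathbf v)|\le\Lambda\|\mathbf w-\mathbf v\|$ for all $\mathbf v,\mathbf w$, where $E\Lambda^2<\infty$, then $ES_n=O(1)$.*

*(b) If $|\xi(\mathbf w)-\xi(\mathbf v)|\le2$ for all $\mathbf v,\mathbf w$, and there is a constant $K$ such that*

$$E\sup_{\mathbf w:\|\mathbf w-\mathbf v\|\le q}|\xi(\mathbf w)-\xi(\mathbf v)|\le Kq\qquad(\mathbf v\in W,\ q\ge0),$$

*then $ES_n=O(n^{1/3})$.*

From now on, let $\delta_n=n^{-1/2}$ if both $\rho_1$ and $\rho_2$ satisfy (**A5**), and $\delta_n=n^{-1/3}$ otherwise. Lemma 3 yields a bound of the form introduced by Kim and Pollard (1990, Lemma 4.1).

**Corollary 1** *Assume (**F1**) and $E\|\mathbf x\|^2<\infty$. For each $\eta\in(0,1]$ there are random variables $U_n=O_p(\delta_n^2)$ such that*

$$|\Delta_j(\boldsymbol\theta,s)-\Delta_j(\mathbf 0,1)|\le\eta\,(\|\boldsymbol\theta\|+|s-1|)^2+U_n$$

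*for $j=1,2$ and all $(\boldsymbol\theta,s)$ with $\|\boldsymbol\theta\|+|s-1|<1/2$.*

Both theorems below come from one inequality. Put $\sigma_n=s_n(\boldsymbol\alpha_n)$, $\sigma_n^+=k_n\sigma_n$ and $\sigma_n^-=\sigma_n/k_n$. On the event $|\sigma_n^\pm-1|\le a$, let $j$ be the index given by Lemma 1 for $\mathbf T_n$ and $\boldsymbol\alpha_n$. Applying Lemma 2 and then Lemma 1, we have almost surely on this event

$$
\begin{aligned}
\gamma\min(\|\mathbf T_n\|,a)^2&\le R_j(\mathbf T_n,\sigma_n^+)-R_j(\mathbf 0,\sigma_n^+)\\
&\le R_j(\mathbf T_n,\sigma_n^+)-R_j(\boldsymbol\alpha_n,\sigma_n^-)+C\|\boldsymbol\alpha_n\|^2+C(\sigma_n^+-\sigma_n^-)\\
&\le\Delta_j(\boldsymbol\alpha_n,\sigma_n^-)-\Delta_j(\mathbf T_n,\sigma_n^+)+C\|\boldsymbol\alpha_n\|^2+O(1/n).
\end{aligned}\tag{3}
$$

Consistency of $\mathbf T_n$ is among the hypotheses of Adrover and Bianco's Theorem 4, so the next result is not needed to recover their statement. It shows that this hypothesis is redundant.

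**Theorem 1** *Assume (**L**), (**F1**), (**F3**)–(**F6**) and (**X**). If $\|\boldsymbol\alpha_n\|=o_p(1)$, then $\|\mathbf T_n\|=o_p(1)$.*

**Proof:** For i.i.d. vectors in a Euclidean space, the empirical probabilities of half-spaces converge uniformly to the true ones, almost surely (Vapnik and Chervonenkis, 1971). The set $\{|y-\mathbf x'\boldsymbol\theta|>su\}$ is a disjoint union of two half-spaces, so (2) gives $\sup_{\boldsymbol\theta,s}|\Delta_j(\boldsymbol\theta,s)|\to0$ almost surely.

For each small fixed $t>0$, Lemma 2 now shows that $M_1(\boldsymbol\alpha_n,1+t)<b<M_1(\boldsymbol\alpha_n,1-t)$ with probability tending to one. By (1), $\sigma_n\to1$ in probability. Thus (3) holds with probability tending to one, and its right side is $o_p(1)$. □

We come to the main result.

**Theorem 2** *Assume (**L**), (**F1**), (**F3**)–(**F6**) and (**X**). If $\|\boldsymbol\alpha_n\|=O_p(\delta_n)$, then $\|\mathbf T_n\|=O_p(\delta_n)$. In particular, when $n^{1/2}\min_{\boldsymbol\alpha\in D_n}\|\boldsymbol\alpha\|=O_p(1)$:*

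*(a) $n^{1/2}\|\mathbf T_n\|=O_p(1)$ if $\rho_1$ satisfies (**A5**) and $\rho_2$ satisfies (**A5**) and (**A6**);*

*(b) $n^{1/3}\|\mathbf T_n\|=O_p(1)$ if $\rho_1=\rho_2=\rho_J$;*

*(c) $n^{1/3}\|\mathbf T_n\|=O_p(1)$ if $\rho_1=\rho_J$ and $\rho_2$ satisfies (**A5**) and (**A6**).*

**Proof:** For fixed $h>0$, Lemma 2 and Corollary 1 give

$$M_1(\boldsymbol\alpha_n,1\pm h\delta_n)=b\mp\kappa h\delta_n+\Delta_1(\mathbf 0,1)+o_p(\delta_n).$$

By (1), the event $|\sigma_n-1|>h\delta_n$ therefore forces $|\Delta_1(\mathbf 0,1)|\ge\kappa h\delta_n/2$, apart from an event whose probability tends to zero. Since $E\Delta_1(\mathbf 0,1)^2\le1/n\le\delta_n^2$, Chebyshev's inequality gives

$$\limsup_n P(|\sigma_n-1|>h\delta_n)\le4/(\kappa h)^2 .$$

Hence $\sigma_n^\pm=1+O_p(\delta_n)$.

Since $\mathbf T_n$ is consistent, with probability tending to one (3) holds with left side $\gamma\|\mathbf T_n\|^2$, and Corollary 1 applies to both terms $\Delta_j$ on its right side. Take $\eta=\gamma/4$. The two terms $\Delta_j(\mathbf 0,1)$ cancel, leaving

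$$\gamma\|\mathbf T_n\|^2\le\frac\gamma4\big(\|\mathbf T_n\|+|\sigma_n^+-1|\big)^2+O_p(\delta_n^2)\le\frac\gamma2\|\mathbf T_n\|^2+O_p(\delta_n^2).$$

Thus $\|\mathbf T_n\|=O_p(\delta_n)$. □

**Remark 1** *In cases (b) and (c), a candidate of order $n^{-1/3}$ is enough. In case (c), $\rho_1$ may be any loss satisfying (**A1**)–(**A4**), (**F3**) and (**F4**). As in the original theorem, the presence of an accurate candidate is a hypothesis; it can be met by adding a preliminary estimate of that order to $D_n$.*

**Remark 2** *The only property of $\mathbf T_n$ we used is $\tau_n(\mathbf T_n)\le\tau_n(\boldsymbol\alpha_n)$. Taking $\boldsymbol\alpha_n=\mathbf 0$ gives the same conclusions, under the same conditions, for the exact τ-estimate.*

## 4 Appendix

**Proof of Lemma 2:** By (2), $R_j(\boldsymbol\theta,s)=E\,g(\mathbf x'\boldsymbol\theta,s)$, where

$$g(t,s)=\int\big[1-F_o(t+su)+F_o(t-su)\big]\,\mu_j(du).$$

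By (**F1**), $g$ is even in $t$, and

$$\partial_tg(t,s)=\int[f_o(t-su)-f_o(t+su)]\,\mu_j(du)\ge0\qquad(t\ge0).$$

So $R_j(\cdot,s)$ is even and is nondecreasing along rays from the origin.

By (**F6**), (**X**) and dominated convergence, its Hessian $E[\partial_t^2g(\mathbf x'\boldsymbol\theta,s)\,\mathbf x\mathbf x']$ is bounded and continuous in $(\boldsymbol\theta,s)$. At $(\mathbf 0,1)$ the Hessian equals $-2\big(\int f_o'\,d\mu_j\big)\mathbf Q$, which is positive definite by (**F4**), (**F5**) and (**X**). The gradient vanishes at $\boldsymbol\theta=\mathbf 0$ by evenness. Taylor's formula gives the upper bound in (i) for all $\boldsymbol\theta$, and the lower bound for $\|\boldsymbol\theta\|\le a$ and $|s-1|\le a$ when $a$ and $\gamma$ are small. Monotonicity along rays extends the lower bound to all $\boldsymbol\theta$.

For (ii), $\partial_sR_j(\mathbf 0,s)=-2\int uf_o(su)\,\mu_j(du)$. This is bounded, and by (**F3**) it is negative for $j=1$ and $s=1$. Finally, $R_1(\mathbf 0,1)=b$. □

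**Proof of Lemma 3:** Our bounds will not depend on $W$, so by monotone convergence we may take $W$ finite. In each case we construct a simple mean zero process $\zeta$ such that

$$E\max_W(A+\xi)\le E\max_W(A+\zeta)\quad\text{for every function }A:W\to\mathbb R.\tag{4}$$

Let $\zeta_1,\dots,\zeta_n$ be independent copies of $\zeta$, independent of the $\xi_i$. Replace $\xi_i$ by $\zeta_i$ for $i=1,\dots,n$ in turn, each time applying (4) conditionally on the other summands. This gives

$$ES_n\le E\max_{\mathbf w\in W}\Big\{\sum_{i=1}^n\zeta_i(\mathbf w)-\eta n\|\mathbf w\|^2\Big\}.\tag{5}$$

To check (4), fix a maximizer $\mathbf v$ of $A$ and define the gain

$$\Gamma(\xi)=\max_{\mathbf w\in W}\{A(\mathbf w)-A(\mathbf v)+\xi(\mathbf w)-\xi(\mathbf v)\}\ \ge0 .$$

Since $E\xi(\mathbf v)=E\zeta(\mathbf v)=0$, inequality (4) says exactly that $E\Gamma(\xi)\le E\Gamma(\zeta)$.

(a) Take $\zeta(\mathbf w)=2^d\Lambda\,\mathbf e'\mathbf w$, where $\mathbf e$ is uniform on $\{-1,1\}^d$ and independent of $(\xi,\Lambda)$. Condition on $(\xi,\Lambda)$, and let $\mathbf w$ attain $\Gamma(\xi)$. With probability at least $2^{-d}$ we have $\mathbf e'(\mathbf w-\mathbf v)=\|\mathbf w-\mathbf v\|$. On that event, because $A(\mathbf w)-A(\mathbf v)\le0$,

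$$\Gamma(\zeta)\ge2^d\{A(\mathbf w)-A(\mathbf v)+\Lambda\|\mathbf w-\mathbf v\|\}\ge2^d\,\Gamma(\xi).$$

Off that event $\Gamma(\zeta)\ge0$, so (4) holds.

In (5) the sum is $\mathbf V'\mathbf w$, with $\mathbf V=2^d\sum_i\Lambda_i\mathbf e_i$. Using $\|\mathbf w\|^2\ge\mathbf w'\mathbf w$ and completing the square,

$$ES_n\le\frac{E\,\mathbf V'\mathbf V}{4\eta n}=\frac{4^{d-1}d\,E\Lambda^2}{\eta}.$$

(b) Attach independent fair signs to the points of a Poisson process of unit intensity on $\mathbb R$, and let $B(t)$ be the sum of the signs lying between $0$ and $t$, endpoints included. With independent copies $B_1,\dots,B_d$ of $B$, take

$$\zeta(\mathbf w)=\beta\sum_{k=1}^dB_k(w_k),\qquad\beta=6K+2 .$$

Among the points where $A\ge A(\mathbf v)-2$, let $\mathbf w$ be one farthest from $\mathbf v$, and put $q=\|\mathbf w-\mathbf v\|\le1$. A point where $A<A(\mathbf v)-2$ cannot attain $\Gamma(\xi)$, because the increments of $\xi$ are at most $2$. Hence

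$$E\Gamma(\xi)\le E\max_{\mathbf u:\|\mathbf u-\mathbf v\|\le q}|\xi(\mathbf u)-\xi(\mathbf v)|\le Kq .$$

On the other hand, $\zeta(\mathbf w)-\zeta(\mathbf v)$ is $\beta$ times a sum of independent fair signs, whose number is Poisson with mean $q$. It equals $\beta$ with probability at least $qe^{-q}/2\ge q/6$, and then $\Gamma(\zeta)\ge\beta-2=6K$. Thus $E\Gamma(\zeta)\ge Kq$, and (4) holds.

The sum of $n$ independent copies of $B$ is the same walk with intensity $n$; call it $\bar B$. Let $\lambda=\eta n^{-1/3}/\beta\le1$. The inequality $\|\mathbf w\|^2\ge n^{-1/3}\|\mathbf w\|-n^{-2/3}$ separates the coordinates in (5). Treating the two half-lines of each coordinate separately, we obtain

$$ES_n\le\eta n^{1/3}+2d\beta\,E\sup_{t\ge0}\{\bar B(t)-\lambda nt\}.$$

The walk has stationary independent increments, and $Ee^{\lambda\bar B(t)}=e^{nt(\cosh\lambda-1)}\le e^{nt\lambda^2}$. So $\exp\{\lambda(\bar B(t)-\lambda nt)\}$ is a nonnegative right-continuous supermartingale starting at $1$. Such a process ever exceeds a level $z>0$ with probability at most $1/z$. The last supremum therefore exceeds $u$ with probability at most $e^{-\lambda u}$, and its mean is at most $1/\lambda$. Consequently

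$$ES_n\le(\eta+2d\beta^2/\eta)\,n^{1/3}.\qquad\square$$

**Proof of Corollary 1:** For $\mathbf w=(\boldsymbol\theta,s-1)$ with $\|\mathbf w\|<1/2$, put

$$\varphi(\mathbf w)=\rho_j\!\left(\frac{y-\mathbf x'\boldsymbol\theta}{s}\right)=\int I\{|y-\mathbf x'\boldsymbol\theta|-su>0\}\,\mu_j(du).$$

Let $Z=\|\mathbf x\|+c$, and fix $\mathbf v=(\boldsymbol\theta^*,s^*-1)$ in the same ball. If $\|\mathbf w-\mathbf v\|\le q$, then $|y-\mathbf x'\boldsymbol\theta|-su$ differs from its value at $\mathbf v$ by at most $Zq$. Hence

$$|\varphi(\mathbf w)-\varphi(\mathbf v)|\le\int I\Big\{\big|\,|y-\mathbf x'\boldsymbol\theta^*|-s^*u\,\big|\le Zq\Big\}\,\mu_j(du).\tag{6}$$

For fixed $\mathbf x$ and $u$, the indicator confines $y$ to a set of length at most $4Zq$. So the right side of (6) has mean at most $4f_o(0)\,q\,EZ$. For fixed $\mathbf x$ and $y$, it confines $u$ to an interval of length $2Zq/s^*\le4Zq$. So under (**A5**) the right side of (6) is at most $4Zq\sup|\psi_j|$.

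It follows that $\xi(\mathbf w)=\varphi(\mathbf w)-\varphi(\mathbf 0)-E[\varphi(\mathbf w)-\varphi(\mathbf 0)]$ and $-\xi$ always satisfy Lemma 3(b), with $K=8f_o(0)EZ$. Under (**A5**) they also satisfy Lemma 3(a), with $\Lambda=4(Z+EZ)\sup|\psi_j|$. Moreover, $n^{-1}\sum_i\xi_i(\mathbf w)=\Delta_j(\boldsymbol\theta,s)-\Delta_j(\mathbf 0,1)$.

Let $W$ consist of the rational points of the ball. Let $U_n$ be the sum of the four variables $S_n/n$ obtained from $\pm\xi$ and $j=1,2$. Then $EU_n=O(\delta_n^2)$, so $U_n=O_p(\delta_n^2)$, and the asserted bound holds on $W$.

For any other point of the ball, choose rational $(\boldsymbol\theta^{(m)},s^{(m)})\to(\boldsymbol\theta,s)$ with $s^{(m)}>s$ and $\|\boldsymbol\theta^{(m)}-\boldsymbol\theta\|=o(s^{(m)}-s)$. For every $\mathbf x$, $y$ and $u>0$, the numbers $|y-\mathbf x'\boldsymbol\theta^{(m)}|-s^{(m)}u$ are eventually below their limit, so the indicators defining $\varphi$ converge. By bounded convergence $M_j$ and $R_j$ converge as well, and the bound passes to the limit. □
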